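# Unbounded Quantum Advantage in Non-Interactive Source Simulation with Source-Dependent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-interactive source simulation (NISS), two agents observe arbitrarily many samples of a finite source and, without communicating, produce $L$-bit outputs with a prescribed joint distribution. We ask how many common random bits are needed to replace one copy of a finite-dimensional quantum state, when each agent may choose a measurement after seeing the samples. Let $\rho$ be the maximal correlation of the source. If $\rho\in\{0,1\}$ or the state is Bell local, then at each fixed positive total variation error a number of bits independent of $L$ suffices. In every other case, for each $\gamma>0$ there is a constant error $\epsilon>0$ at which some targets require $L^{1-\gamma}$ bits, for all large $L$. Since $L$ bits always suffice, a single Bell pair combined with any source with $0<\rho<1$ gives an advantage of the largest possible exponent. The constant $\epsilon$ depends on the source, the state and $\gamma$.

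## I. Introduction

A basic question in information theory is which joint distributions two separated agents can generate from the correlation they already hold. In NISS, Alice observes $X^n$ and Bob observes $Y^n$, drawn IID from a source $P_{X,Y}$, with no limit on $n$. They process these locally to approximate a target $Q_{U,V}$. Prior work gives impossibility results through common parts, maximal correlation and hypercontractivity [2]–[4], and results on decidability and sample complexity [5]–[7].

Salehi, Shirani and Pradhan [1] added a Bell pair to this problem and asked for necessary and sufficient conditions for a quantum advantage. For binary sources and binary outputs, they proved that one common random bit replaces the Bell pair, even if the measurements depend on the samples [1, Corollary 2]. For ternary outputs and independent $X,Y$, they showed that one bit is not enough. This leaves open how large the advantage can be, which states provide it, and what role the source plays.

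Without a source, the exact classical and quantum costs are given by the nonnegative and positive semidefinite ranks of the target [8], [9]. Zhang [8] found $L$-bit targets that need one pair of qubits but about $\log_2L$ common bits. Ambainis et al. [10] obtained an exponential gap at constant error, using states of growing dimension. For a fixed state, however, the gap becomes bounded once a constant error is allowed (see [11] and Proposition 1).

This work shows that a noisy source changes this conclusion. We allow source-dependent measurements, as in [1, Corollary 2], and give the classical agents unlimited access to the same source. The contributions are as follows.

- At fixed positive error, the cost of replacing a state is bounded if $\rho\in\{0,1\}$, if the state is Bell local, or if the measurements are fixed in advance. (Proposition 1)
- If $0<\rho<1$, one use of any nonlocal box generates targets with $O(d)$-bit outputs that need more than $d^{1-\gamma}$ common bits, at a small error independent of $d$. (Theorem 1)
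- Together these results characterize the pairs of a finite source and a finite-dimensional state whose advantage is unbounded at some constant error. (Theorem 2)

The target is a Bell test whose settings are computed from the outputs. Bell tests without external inputs go back to Fritz [12], who used networks of independent sources. Tests with imperfectly random settings were studied in [13], [14]. Here there are only two agents, and the randomness of the settings has to be proved from the output distribution.

The first step is a rigidity statement for simulating a source from itself. The closest earlier result is that of Berg, Shayevitz, Kim and Wang [15], for the doubly symmetric binary source with vanishing divergence and no common randomness. As they do, we start from the Friedgut–Kalai–Naor phenomenon [16]. We need general sources, constant error and nearly linear common randomness. The second step constructs a statistic that the agents cannot influence by separately changing the positions that rigidity leaves uncontrolled.

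## II. Preliminaries

### A. Problem Formulation

Fix a distribution $P=P_{X,Y}$ on a finite set, with marginals of full support, and a finite-dimensional bipartite state $\sigma$.

**Definition 1 (EA-NISS).** A distribution $Q$ on $\{0,1\}^L\times\{0,1\}^L$ belongs to $\mathcal P_{EA}(P,\sigma,L)$ if, for some $n$ and some POVMs $\{\Lambda_{u|x^n}\}_u$ and $\{\Lambda'_{v|y^n}\}_v$,
$$Q(u,v)=\mathbb E\,\mathrm{tr}\big[\sigma(\Lambda_{u|X^n}\otimes\Lambda'_{v|Y^n})\big].$$
The measurements are *fixed* if each agent applies a POVM chosen in advance and then processes its outcome and the samples classically, as in [1, Definition 1].

**Definition 2 (CR-NISS).** In a *$k$-bit scheme*, the agents share a random variable $Z$ with at most $2^k$ values and any distribution, independent of the samples. Alice's *view* consists of $Z$, $X^n$ and private randomness, and Bob's view is defined likewise. Each output is a function of the corresponding view, and $n$ is arbitrary.

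Let $K_\epsilon(L)$ be the least $k$ such that every $Q\in\mathcal P_{EA}(P,\sigma,L)$ is within total variation distance $\epsilon$ of the output distribution of some $k$-bit scheme. Taking $Z=U$ shows that $K_\epsilon(L)\le L$.

**Definition 3 (Bell locality).** A *box* is a conditional distribution $\mathsf B(a,b|s,t)$ with settings $s,t\in[m]$ and finitely many outcomes. It is *local* if it is a mixture of deterministic boxes $a=a(s)$, $b=b(t)$. The state $\sigma$ is *Bell local* if every box obtained from it by local POVMs is local.

### B. Singular Function Expansion

The maximal correlation $\rho$ is the largest singular value of $\phi\mapsto\mathbb E[\phi(X)|Y]$ on mean-zero functions. Suppose $0<\rho<1$, and let $\mathcal T$ be the singular subspace for $\rho$. For $\phi\in\mathcal T$ put $\phi^\dagger(Y)=\mathbb E[\phi(X)|Y]/\rho$. Then $\|\phi^\dagger\|_2=\|\phi\|_2$ and $\mathbb E[\phi^\dagger(Y)|X]=\rho\,\phi(X)$.

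Consider views without $Z$, and let $\mathsf T$ denote conditional expectation given Bob's view. By tensorizing the singular value decomposition, each square-integrable function of Alice's view splits orthogonally as
$$F=F_0+F_1+F_2,\qquad F_0=\mathbb EF,\qquad F_1=\sum_j\phi_j(X_j),\quad\phi_j\in\mathcal T.$$
The three images under $\mathsf T$ are orthogonal. With $F_1^\dagger=\sum_j\phi_j^\dagger(Y_j)$, they satisfy
$$\mathsf TF_0=F_0,\qquad\mathsf TF_1=\rho F_1^\dagger,\qquad\|\mathsf TF_2\|_2\le\rho_1\|F_2\|_2.\tag{1}$$
Here $\rho_1<\rho$ is the maximum of $\rho^2$ and the single-sample singular values below $\rho$. The same holds with the agents exchanged.

### C. Standard Inequalities

Write $e(x)=e^{2\pi ix}$, and $|\cdot|$ for the Euclidean norm. Let $g=(g_J)$ be a standard Gaussian vector. We use three known results.

*Gaussian concentration* [17]. If $f$ is real and $a$-Lipschitz, then $\Pr(|f(g)-\mathbb Ef(g)|>x)\le2e^{-x^2/2a^2}$.

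*Matrix Gaussian series* [18]. If $\mathsf A_J$ are $n_1\times n_2$ matrices with $\|\sum\mathsf A_J^*\mathsf A_J\|\le a^2$ and $\|\sum\mathsf A_J\mathsf A_J^*\|\le a^2$, then
$$\Pr\Big(\Big\|\sum_Jg_J\mathsf A_J\Big\|>xa\Big)\le(n_1+n_2)e^{-x^2/2}.\tag{2}$$

*Erdős–Turán inequality* [19]. For a real random variable $R$, let $\mathrm{disc}(R)$ be the supremum, over arcs of $\mathbb R/\mathbb Z$, of the absolute difference between the length of the arc and the probability that it contains $R\bmod1$. There is an absolute constant $C$ such that, for every $j_0\ge1$,
$$\mathrm{disc}(R)\le C\Big(\frac1{j_0}+\sum_{j=1}^{j_0}\frac{|\mathbb E\,e(jR)|}{j}\Big).\tag{3}$$

## III. NISS Scenarios with Bounded Advantage

**Proposition 1.** If $\rho\in\{0,1\}$ or $\sigma$ is Bell local, then $\sup_LK_\epsilon(L)<\infty$ for every $\epsilon>0$. The same holds for all $P$ and $\sigma$ if only fixed measurements are allowed.

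*Proof.* If $\rho=1$, there are nonconstant functions of $X$ and of $Y$ that agree almost surely [3]. The samples then supply unlimited common randomness, so $K_\epsilon(L)=0$.

For the other cases, we first bound the number of measurement outcomes. Let $N_\sigma$ bound both local dimensions. On each side, partition the rank-one projectors into finitely many cells of operator-norm diameter at most $\eta$.

Every POVM is a post-processing of a rank-one POVM $\{w_j\Pi_j\}$ with $\sum_jw_j\le N_\sigma$. Measure only the cell of $\Pi_j$, and then draw $j$ within that cell with probability proportional to $w_j$. This replaces each $\Pi_j$ by an average of projectors from its cell. The joint distribution with any measurement on the other side therefore moves by at most $N_\sigma\eta$. Up to error $2N_\sigma\eta$, both agents thus use POVMs with fixed finite outcome sets, followed by classical processing.

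If the measurements are fixed, the pair of cells is independent of the samples and can serve as $Z$. If $\rho=0$, then $X^n$ and $Y^n$ are independent, and averaging the original POVMs over them makes the measurements fixed.

Finally, suppose $\sigma$ is Bell local. The POVMs with a given outcome set form a compact set, so each agent can round to a finite list of them at a further error $\eta$. The two lists define a local box, which is a mixture of finitely many deterministic boxes. Let $Z$ select one of these.

In every case the range of $Z$ does not depend on $L$, and $\eta$ can be taken arbitrarily small. ∎

## IV. NISS Scenarios with Unbounded Advantage

We begin with the simplest instance.

**Example 1.** Let $X,Y$ be uniform signs with $\mathbb E[XY]=\rho\in(0,1)$. The agents compute settings $s(X^d)$ and $t(Y^d)$, perform the corresponding CHSH measurements [20] on a Bell pair, and output $(X^d,A)$ and $(Y^d,B)$. If $s=X_1$ and $t=Y_1$, four common bits suffice, because the agents can share $(X_1,Y_1,A,B)$. We will show that if the settings are read from a suitable polynomial of constant degree, then even $d^{0.99}$ common bits leave a constant error.

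**Theorem 1.** Let $0<\rho<1$, let $\mathsf B$ be a box that is not local, and let $0<\gamma<1$. There are $\epsilon>0$ and an integer $r$ such that, for every sufficiently large multiple $d$ of $r$, some distribution $Q_d$ with $O(d)$-bit outputs has the following properties.

1. It is generated exactly from $d$ samples and one use of $\mathsf B$, with settings computed locally from the samples.
2. Every $d^{1-\gamma}$-bit scheme, with any number of samples, has error greater than $\epsilon$ for $Q_d$.

This gives the following characterization.

**Theorem 2.** Let $P$ be a finite source and $\sigma$ a finite-dimensional state, with source-dependent measurements allowed.

1. If $\rho\in\{0,1\}$ or $\sigma$ is Bell local, then $\sup_LK_\epsilon(L)<\infty$ for every $\epsilon>0$.
2. Otherwise, for every $\gamma\in(0,1)$ there is $\epsilon>0$ such that $L^{1-\gamma}\le K_\epsilon(L)\le L$ for all sufficiently large $L$.

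*Proof.* The first part is Proposition 1. For the second, apply Theorem 1 with $\gamma/2$ to a nonlocal box obtained from $\sigma$. Take the largest admissible $d$ whose outputs fit in $L$ bits. Then $d=\Omega(L)$, so $d^{1-\gamma/2}\ge L^{1-\gamma}$ for large $L$. ∎

In the second case, vanishing error, which is the feasibility criterion of [1], therefore requires $L^{1-o(1)}$ bits.

Theorem 1 also covers signalling boxes. The box that hands Alice's binary setting to Bob gives a purely classical consequence.

**Corollary 1.** Let $0<\rho<1$ and $0<\gamma<1$. For large $L$, the source and one bit of communication generate $L$-bit targets that need $L^{1-\gamma}$ common bits at some error $\epsilon(P,\gamma)>0$.

In contrast, without a source, exact generation costs the same number of bits of communication as of common randomness [8].

The rest of this section proves Theorem 1. Asymptotic notation refers to $d\to\infty$ and is uniform over schemes and over the frames defined below. Constants may depend on all parameters fixed before $d$.

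### A. The Target Distribution

Among the unit vectors of $\mathcal T$, choose $\phi$ with the fewest distinct values. Let $\Phi$ and $\Psi$ be the ranges of $\phi$ and $\phi^\dagger$, and let $\mu$ be the distribution of $(\phi(X),\phi^\dagger(Y))$. Set
$$p_0=\lceil4/\gamma\rceil,\qquad\ell=5p_0+8,\qquad r=2\ell,\qquad d=rN,\qquad d_0=d^{1-\gamma/4}.$$

Split the positions $[d]$ into $r$ blocks of size $N$. Let $S=(i_1,\dots,i_r)$ range over the tuples with one position in each block. Draw independent standard Gaussians $g_S$, and define
$$h(u)=N^{-r/2}\sum_Sg_S\,u_{i_1}\cdots u_{i_r},\qquad u\in\mathbb R^d.$$
The coefficients are drawn once and are known to everyone. Divide $\mathbb R/\mathbb Z$ into $m$ equal arcs. For a constant $\lambda$ chosen later, let $\mathrm{arc}(u)\in[m]$ be the index of the arc containing $\lambda h(u)\bmod1$.

To generate $Q_d$, the agents put $u_i=\phi(X_i)$ and $v_i=\phi^\dagger(Y_i)$. They use $\mathsf B$ with settings $s=\mathrm{arc}(u)$ and $t=\mathrm{arc}(v)$, receive outcomes $A$ and $B$, and output
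$$U=(u,A),\qquad V=(v,B).$$

### B. Rigidity of Classical Schemes

Let $\mathcal F$ be the set of $\phi'\in\mathcal T$ with $(\phi'(X),\phi'^\dagger(Y))\sim\mu$. It is finite, since its members take values in $\Phi$.

A *frame* assigns to each position $i\in[d]$ a sample index $\pi(i)$ and a function $\phi_i\in\mathcal F$, using each sample index at most $|\mathcal F|$ times. Its *ideal outputs* are
$$\bar u_i=\phi_i(X_{\pi(i)}),\qquad\bar v_i=\phi_i^\dagger(Y_{\pi(i)}).$$
We may increase $n$, so a frame may use samples that a scheme ignores. The target uses the *identity frame* $\pi(i)=i$, $\phi_i=\phi$.

**Proposition 2.** There is a constant $C_0=C_0(P)$ with the following property. Suppose a $d^{1-\gamma}$-bit scheme outputs $(u,v)\in\Phi^d\times\Psi^d$ with distribution within $\epsilon$ of $\mu^{\otimes d}$. Then a frame can be assigned to each value of $Z$ so that, with probability at least $1-C_0\epsilon-o(1)$, each of $u-\bar u$ and $v-\bar v$ has at most $d_0$ nonzero entries.

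The proof is in Appendix A. This is not yet enough, because Alice could use these $d_0$ positions to steer $h(u)$. The next step detects such steering.

### C. A Tamper-Resistant Statistic

For $w=(x,y)\in\mathbb R^2$, put $\xi(w)=y-\rho x$ and $\zeta(w)=x-\rho y$. On an ideal pair $(\bar u_i,\bar v_i)$, the form $\xi$ has mean zero given Alice's samples, and $\zeta$ has mean zero given Bob's. Define the multilinear form
$$\Omega(w_1,\dots,w_r)=(1-\rho^2)^{-r}\sum_{E\subseteq[r]}\rho^{-\min(|E|,\,r-|E|)}\prod_{j\in E}\xi(w_j)\prod_{j\notin E}\zeta(w_j)$$
and the statistic
$$\Theta(u,v)=N^{-r/2}\sum_Sg_S\,\Omega\big((u_{i_1},v_{i_1}),\dots,(u_{i_r},v_{i_r})\big).$$

The form $\Omega$ has two properties.

**(Ω1)** When expanded in products of $\xi$ and $\zeta$, every term of $\Omega-\prod_j(y_j/\rho)$ has more than $\ell$ factors $\xi$. Every term of $\Omega-\prod_j(x_j/\rho)$ has more than $\ell$ factors $\zeta$. To check this, substitute $y=(\xi+\rho\zeta)/(1-\rho^2)$ and $x=(\zeta+\rho\xi)/(1-\rho^2)$.

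**(Ω2)** On ideal pairs from $r$ distinct samples, the conditional mean of $\Omega$ given Alice's samples is $\prod_j\bar u_{i_j}$. Indeed, only $E=\emptyset$ contributes, and $\zeta(\bar u_i,\bar v_i)$ has conditional mean $(1-\rho^2)\bar u_i$. Likewise, the conditional mean given Bob's samples is $\prod_j\bar v_{i_j}$.

The first property makes $\Theta$ insensitive to separate tampering.

**Proposition 3.** With probability $1-o(1)$ over $g$, the following holds for all frames simultaneously. Let $u\in\Phi^d$ be any function of Alice's samples and $v\in\Psi^d$ any function of Bob's, such that $u-\bar u$ and $v-\bar v$ always have at most $d_0$ nonzero entries. Then, uniformly in these functions,
$$\mathbb E\big(\Theta(u,v)-\Theta(\bar u,\bar v)\big)^2=o(1).$$

The second property ties $\Theta$ to $h(\bar u)$ and $h(\bar v)$, as the next proposition shows.

We also need a hidden variable for the Bell test. For each sample $j$, toss a fair coin. Let $W_j$ consist of the coin together with $X_j$ on heads and $Y_j$ on tails. Given $W=(W_j)_j$, the sequences $X^n$ and $Y^n$ are independent.

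**Proposition 4.** For every $\eta>0$ there are constants $\lambda,\chi>0$ such that, with probability $1-o(1)$ over $g$, all frames satisfy
$$\mathbb E\,\Big|\,\mathbb E\big[e\big(\lambda\Theta(\bar u,\bar v)-\lambda h(\bar u)\big)\,\big|\,X^n\big]-\chi\Big|=o(1),\tag{4}$$
$$\mathbb E\,\mathrm{disc}\big(\lambda h(\bar u)\,\big|\,W\big)\le\eta.\tag{5}$$
The same holds with $h(\bar v)$ and $Y^n$ in place of $h(\bar u)$ and $X^n$.

Propositions 3 and 4 are proved in Appendices B and C.

### D. Proof of Theorem 1

The local boxes form a compact convex set that excludes $\mathsf B$. Hence there are a payoff $G(s,t,a,b)\in[0,1]$ and a gap $\beta>0$ such that, under independent uniform settings, $\mathsf B$ has some expected payoff $\omega$ and every local box has expected payoff at most $\omega-\beta$.

Put $\eta=\beta/(20m)$ and take $\lambda,\chi$ from Proposition 4. For large $d$, fix $g$ satisfying Propositions 3 and 4. The first claim of the theorem holds by construction.

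Suppose a $d^{1-\gamma}$-bit scheme outputs $(u,A)$ and $(v,B)$ within distance $\epsilon$ of $Q_d$. Take the frames given by Proposition 2, and write
$$s=\mathrm{arc}(u),\quad t=\mathrm{arc}(v),\quad\bar s=\mathrm{arc}(\bar u),\quad\bar t=\mathrm{arc}(\bar v).$$

*Step 1: the actual settings agree with the ideal ones.* Consider the function
$$\cos2\pi\lambda\big(\Theta(u,v)-h(u)\big)$$
of the outputs. By (4) for the identity frame, its mean under $Q_d$ is $\chi+o(1)$. Its mean under the scheme is therefore at least $\chi-2\epsilon-o(1)$.

Let $u^*=u$ if $u-\bar u$ has at most $d_0$ nonzero entries, and let $u^*=\bar u$ otherwise. Define $v^*$ likewise. These are local functions, so Proposition 3 applies to them once $Z$ and the private randomness are fixed. By Proposition 2, they equal $u,v$ except with probability $C_0\epsilon+o(1)$. Hence
$$\mathbb E\cos2\pi\lambda\big(\Theta(\bar u,\bar v)-h(u)\big)\ge\chi-2(1+C_0)\epsilon-o(1).$$

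Both $h(u)$ and $h(\bar u)$ are functions of Alice's view. Conditioning on that view and applying (4) shows that the left side equals
$$\chi\,\mathbb E\cos2\pi\lambda\big(h(\bar u)-h(u)\big)+o(1).$$
Since $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$, the points $\lambda h(u)$ and $\lambda h(\bar u)$ are within $\eta$ of each other modulo 1, except with probability $C_1\epsilon+o(1)$. Here $C_1=(1+C_0)/(4\chi\eta^2)$.

By (5), $\lambda h(\bar u)$ lies within $\eta$ of one of the $m$ arc endpoints with probability at most $3m\eta$. The same argument applies to Bob, so
$$\Pr(s\ne\bar s)+\Pr(t\ne\bar t)\le6m\eta+2C_1\epsilon+o(1).\tag{6}$$

*Step 2: the ideal settings obey the Bell inequality.* Given $(Z,W)$, the pairs $(\bar s,A)$ and $(\bar t,B)$ are independent. For each value of $(Z,W)$, the conditional distributions of $A$ given $\bar s$ and of $B$ given $\bar t$ thus define a local box. By (5), the conditional distribution of $(\bar s,\bar t)$ is on average within $2m\eta$ of uniform. Therefore
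$$\mathbb E\,G(\bar s,\bar t,A,B)\le\omega-\beta+2m\eta.\tag{7}$$

*Step 3: the target violates it.* By (5) for the identity frame and conditional independence given $W$, the settings under $Q_d$ are within $2m\eta$ of uniform. The expected payoff under $Q_d$ is thus at least $\omega-2m\eta$. The payoff $G(s,t,A,B)$ is a function of the outputs, so its mean under the scheme is at least $\omega-2m\eta-\epsilon$.

Combining this with (6) and (7) gives
$$\beta\le10m\eta+(1+2C_1)\epsilon+o(1)=\frac\beta2+(1+2C_1)\epsilon+o(1).$$
For $\epsilon=\beta/(4+8C_1)$ and large $d$, this is false. ∎

## V. Conclusion

For finite sources and source-dependent measurements, a finite-dimensional state has an unbounded advantage over common randomness at some constant error exactly when it is Bell nonlocal and $0<\rho<1$. In that case the advantage reaches $L^{1-\gamma}$ bits for every $\gamma>0$, although neither the state alone nor the source alone gives an unbounded advantage at constant error.

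The error obtained here is small and depends on $\gamma$. We have not made it explicit, and the targets are constructed at random. Whether $\Omega(L)$ bits can be necessary at a single constant error remains open.

## Appendix A: Proof of Proposition 2

Steps 1 and 2 concern views without common randomness.

**Step 1: a single position.** We claim that for every $\eta_0>0$ there is $\tau>0$, independent of $n$, with the following property. Let $F\in\Phi$ and $F'\in\Psi$ be functions of the two views whose joint distribution is within $\tau$ of $\mu$. Then some $j$ and $\phi'\in\mathcal F$ satisfy
$$\Pr(F\ne\phi'(X_j))\le\eta_0,\qquad\Pr(F'\ne\phi'^\dagger(Y_j))\le\eta_0.\tag{8}$$

Suppose not, and take counterexamples with $\tau\to0$. Along this sequence $\mathbb EF\to0$, both $L^2$ norms tend to 1, and $\mathbb E[FF']\to\rho$. By (1),
$$\rho^2-o(1)\le\|\mathsf TF\|_2^2\le F_0^2+\rho^2\|F_1\|_2^2+\rho_1^2\|F_2\|_2^2.$$
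Since $\rho_1<\rho$, this forces $\|F-F_1\|_2\to0$. It follows that $\mathbb E[F'F_1^\dagger]\to1$, and so $\|F'-F_1^\dagger\|_2\to0$.

Write $F_1=\sum_j\phi_j(X_j)$, ordered so that $\phi_1$ has the largest norm. Since $\mathcal T$ is finite-dimensional, we may pass to a subsequence with $\phi_1\to\phi'\in\mathcal T$. If $\phi'=0$, Lindeberg's theorem makes $F_1$ asymptotically standard Gaussian. This is impossible because its limit is supported on $\Phi$. So $\phi'\ne0$, and by the choice of $\phi$ it takes at least $|\Phi|$ values.

Along a further subsequence, $\sum_{j\ge2}\phi_j(X_j)$ converges in distribution to some $R$. With $R$ independent of $X$, the sum $\phi'(X)+R$ is distributed as $\phi(X)$. If the support of $R$ had two points, the support of this sum would have more than $|\Phi|$ points. Hence $R$ is constant and $\|\phi'\|_2=1$.

Consequently $\sum_{j\ge2}\|\phi_j\|_2^2\to0$. Thus $F-\phi'(X_1)$ and $F'-\phi'^\dagger(Y_1)$ tend to zero in $L^2$, which shows that $\phi'\in\mathcal F$. All values lie in fixed finite sets, so (8) eventually holds, a contradiction.

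**Step 2: functions with small support.** Suppose $\Pr(F\ne0)\le\eta_0$, and let $H=F_0+F_1$. Expanding the fourth moment of a sum of independent terms gives $\|H\|_4\le C\|H\|_2$, with $C$ depending only on $P$. By Hölder's inequality,
$$\|H\|_2^2=\mathbb E[FH]\le C\eta_0^{1/4}\|F\|_2\|H\|_2.$$
For small enough $\eta_0$, (1) then gives
$$\|\mathsf TF\|_2\le(C\eta_0^{1/4}+\rho_1)\|F\|_2\le\frac{\rho+\rho_1}2\|F\|_2.\tag{9}$$

Fix such an $\eta_0$ with $3\eta_0<1-p_=$, where $p_=<1$ is the probability that two independent copies of $\phi(X)$ agree. Fix $\tau\le\eta_0$ from Step 1.

**Step 3: choosing the frames.** Let $p_z=\Pr(Z=z)$. Let $\mu_z$ be the distribution of $(u,v)$ given $Z=z$, and put $\bar\mu=\sum_zp_z\mu_z$. Write
$$\mu_z\cdot\min(1,\mu^{\otimes d}/\bar\mu)=(1-\epsilon_z)\nu_z,$$
where $\nu_z$ is a probability distribution. Then
$$\sum_zp_z\epsilon_z\le\epsilon,\qquad d_{TV}(\mu_z,\nu_z)\le\epsilon_z,\qquad p_z(1-\epsilon_z)\nu_z\le\mu^{\otimes d}.$$

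Put $k=d^{1-\gamma}$. The values $z$ with $p_z<2^{-k}/d$ or $\epsilon_z>\tau/2$ have total probability at most $1/d+2\epsilon/\tau$. Give them arbitrary frames. From now on, condition on any other value $z$. It satisfies
$$\nu_z\le e^{k'}\mu^{\otimes d},\qquad k'=\ln(2^{k+1}d)=O(d^{1-\gamma}).\tag{10}$$

Call a set of one or two positions *atypical* if its marginal under $\nu_z$ is more than $\tau/2$ from the corresponding power of $\mu$. By (10), $D(\nu_z\|\mu^{\otimes d})\le k'$. Relative entropy to a product measure is superadditive, so Pinsker's inequality bounds the size of any disjoint family of atypical sets by $2k'/\tau^2$. Discard the positions in a maximal such family. There are $o(d_0)$ of them.

At each remaining position $i$, the pair $(u_i,v_i)$ has distribution within $\tau$ of $\mu$ under $\mu_z$. Step 1 supplies $(\pi(i),\phi_i)$. Two remaining positions $i\ne i'$ cannot receive the same pair, since that would give
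$$1-2\eta_0\le\Pr(u_i=u_{i'})\le p_=+\tau.$$
So each sample index is used at most $|\mathcal F|$ times. Complete the frame by giving each discarded position a fresh sample and the function $\phi$.

**Step 4: bounding the number of changes.** Restrict all vectors to the remaining positions. Put $D=u-\bar u$, $D'=v-\bar v$ and $M=d^{1-\gamma/3}$, and define
$$\Gamma(x,y)=\langle x,y\rangle-\frac\rho2\big(|x|^2+|y|^2\big).$$
Under $\mu^{\otimes d}$, $\Gamma(u,v)$ is a sum of independent bounded terms of mean zero. Hoeffding's inequality and (10) give, under $\mu_z$,
$$\Pr\big(\Gamma(u,v)<-M\big)\le\epsilon_z+e^{k'-cM^2/d}=\epsilon_z+o(1).$$

Next, expand
$$\Gamma(u,v)=\Gamma(\bar u,\bar v)+\langle D,\bar v-\rho\bar u\rangle+\langle D',\bar u-\rho\bar v\rangle+\Gamma(D,D').$$
Each of the first three terms has second moment $O(d)$. The first is a sum of bounded centered terms, and each sample enters boundedly many of them. The same is true of the second after conditioning on Alice's view, and of the third after conditioning on Bob's. Since $M\gg\sqrt d$, Chebyshev's inequality gives
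$$\Pr\big(\Gamma(D,D')<-4M\big)\le\epsilon_z+o(1).\tag{11}$$

We now normalize locally, so that the exceptional event in (11) has a bounded effect. Put
$$a=\sqrt{d_0+|D|^2},\quad b=\sqrt{d_0+|D'|^2},\quad\hat D=D/a,\quad\hat D'=D'/b.$$
A direct calculation gives
$$\Gamma(\hat D,\hat D')-\frac{\Gamma(D,D')}{ab}=\frac\rho2\Big[\frac{(a-b)^2}{ab}+d_0\Big(\frac1a-\frac1b\Big)^2\Big]\ge0.$$
Also $ab\ge d_0\gg M$, and $\Gamma(\hat D,\hat D')\ge-2$ always. Hence (11) implies
$$\mathbb E\,\Gamma(\hat D,\hat D')\ge-2\epsilon_z-o(1).$$

On the other hand, $\hat D_i$ is a function of Alice's view that is nonzero with probability at most $\eta_0$, and $\hat D'_i$ is a function of Bob's view. Applying (9) at each position gives
$$\mathbb E\,\Gamma(\hat D,\hat D')\le-\frac{\rho-\rho_1}4\,\mathbb E\big(|\hat D|^2+|\hat D'|^2\big).$$
Therefore $\mathbb E(|\hat D|^2+|\hat D'|^2)\le8\epsilon_z/(\rho-\rho_1)+o(1)$.

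The nonzero entries of $D$ lie in a fixed finite set. If there are at least $d_0/2$ of them, then $|\hat D|^2$ exceeds a positive constant depending only on $P$. The same holds for $D'$. By Markov's inequality, these events have probability $O(\epsilon_z)+o(1)$. Restoring the $o(d_0)$ discarded positions and averaging over $z$ completes the proof. ∎

## Appendix B: Proof of Proposition 3

Relabel the samples so that the frame uses only indices in $[d]$, and condition on all other samples. There are then at most $(d|\mathcal F|)^d=e^{O(N\log N)}$ frames.

**Step 1: a counting bound.** Consider a product of boundedly many factors, where the factor at position $i$ is a function of sample $\pi(i)$. Call a factor *isolated* if no other factor uses its sample. Given boundedly many positions, there are $O(N^{a/2})$ ways to choose $a$ further positions so that none of them is isolated. Indeed, at most $a/2$ new samples can occur, and each sample serves at most $|\mathcal F|$ positions.

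Let $J$ range over the tuples with one position in each of $r'$ given blocks, and let $\theta_J$ be a product of bounded factors at these positions. Suppose that the factors from $a$ of the blocks have mean zero given $X^d$. Then $\mathbb E[\theta_J\theta_{J'}|X^d]$ vanishes whenever one of these $a$ factors of $\theta_{J'}$ is isolated in $\theta_J\theta_{J'}$. Each row of the conditional Gram matrix thus has $O(N^{r'-a/2})$ nonzero entries, all bounded, so
$$\Big\|\big(\mathbb E[\theta_J\theta_{J'}\,|\,X^d]\big)_{J,J'}\Big\|=O(N^{r'-a/2}).\tag{12}$$
The same argument applies with conditioning on $Y^d$, or with no conditioning.

**Step 2: uniform bounds on $g$.** Let $\mathcal V$ be a finite set containing $0$, $1$, all differences within $\Phi$ and within $\Psi$, and all values of $\xi$ and $\zeta$ on $\Phi\times\Psi$. By the Gaussian tail bound and a union bound, with probability $1-o(1)$ we have $\max_S|g_S|=O(\sqrt{\log N})$ and
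$$\Big|\sum_Sg_S\prod_{j=1}^rx^{(j)}_{i_j}\Big|\le C\sqrt N\prod_{j=1}^r|x^{(j)}|\qquad\text{for all }x^{(1)},\dots,x^{(r)}\in\mathcal V^N.\tag{13}$$

**Step 3: expansion.** Put $D=u-\bar u$ and $D'=v-\bar v$. Substitute
$$(u_i,v_i)=(\bar u_i,\bar v_i)+D_i(1,0)+D'_i(0,1)$$
into $\Theta$ and expand by multilinearity. Let $\mathcal A$ and $\mathcal B$ be the sets of blocks that receive $(1,0)$ and $(0,1)$, and put $p=|\mathcal A|+|\mathcal B|$. Expand the form on the other $r-p$ blocks in products of $\xi$ and $\zeta$. This expansion is unique, because $\xi$ and $\zeta$ are linearly independent.

It follows that $\Theta(u,v)-\Theta(\bar u,\bar v)$ is a fixed linear combination of boundedly many terms
$$H=N^{-p/2}\sum_ID_IR_I,\qquad R_I=N^{-(r-p)/2}\sum_Jg_{I,J}\,\theta_J,\qquad p\ge1.$$
Here $I$ ranges over tuples in the blocks $\mathcal A\cup\mathcal B$, and $D_I$ is the corresponding product of entries of $D$ and $D'$. The tuple $J$ ranges over the other blocks, and $\theta_J$ is a product of forms $\xi$ and $\zeta$ evaluated on ideal pairs.

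If $\mathcal A\ne\emptyset$, the substitution annihilates $\prod_jy_j$. If $\mathcal B\ne\emptyset$, it annihilates $\prod_jx_j$. By (Ω1) and uniqueness of the expansion, every term that occurs satisfies
$$\begin{aligned}\mathcal A\ne\emptyset&\implies\theta_J\text{ has at least }\ell-p\text{ factors }\xi,\\ \mathcal B\ne\emptyset&\implies\theta_J\text{ has at least }\ell-p\text{ factors }\zeta.\end{aligned}\tag{14}$$

It suffices to show that $\mathbb EH^2=o(1)$ for each term. If $p>p_0$, then (13) gives
$$|H|=O\big(\sqrt N\,(d_0/N)^{p/2}\big)=O(N^{1/2-\gamma p/8})=o(1).$$
Assume from now on that $1\le p\le p_0$, so that $\ell-p\ge4p_0+8$.

**Step 4: diagonal terms.** All factors of $\theta_J$ are centered. In the expansion of $\mathbb ER_I^4$, only products without an isolated factor survive, and by Step 1 there are $O(N^{2(r-p)})$ of them. Hence $\mathbb ER_I^4=O(\log^2N)$. At most $d_0^p$ of the bounded numbers $D_I$ are nonzero, so Cauchy–Schwarz gives
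$$N^{-p}\sum_I\mathbb E[D_I^2R_I^2]=O\big((d_0/N)^{p/2}\log N\big)=o(1).\tag{15}$$

**Step 5: off-diagonal terms.** Fix a frame, a term and $I\ne I'$. On the event (13), $|R_{I'}|\le C'\sqrt N$ everywhere, for a constant $C'$. Let $\tilde R$ be $R_{I'}$ clipped to this range. Condition on the coefficients $g_{I',\cdot}$, which determine $\tilde R$ and are independent of $g_{I,\cdot}$.

Define operators from $L^2(Y^d)$ to $L^2(X^d)$ by
$$\mathsf A_JF'=\mathbb E\big[\theta_J\,\tilde R\,F'(Y^d)\,\big|\,X^d\big].$$
They do not depend on $u$ or $v$.

Suppose $\mathcal A\ne\emptyset$. By (14), the bound (12) applies with $a\ge4p_0+8$. For any $f$, the sum $\sum_J\mathbb E[\theta_Jf|X^d]^2$ is at most the norm of the conditional Gram matrix times $\mathbb E[f^2|X^d]$. Taking $f=\tilde RF'$ gives
$$\sum_J\|\mathsf A_JF'\|_2^2=O(N^{r-p-2p_0-4})\,\|\tilde RF'\|_2^2=O(N^{r-p-2p_0-3})\,\|F'\|_2^2.$$
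Thus $\|\sum_J\mathsf A_J^*\mathsf A_J\|=O(N^{r-p-2p_0-3})$. If $\mathcal B\ne\emptyset$, conditioning on $Y^d$ gives the same bound for $\|\sum_J\mathsf A_J\mathsf A_J^*\|$.

If $\mathcal B=\emptyset$, we will only need constant $F'$, so we restrict $\mathsf A_J$ to the constants. Its domain is then one-dimensional, and
$$\Big\|\sum_J\mathsf A_J\mathsf A_J^*\Big\|\le\mathrm{tr}\sum_J\mathsf A_J\mathsf A_J^*=\Big\|\sum_J\mathsf A_J^*\mathsf A_J\Big\|.$$
The case $\mathcal A=\emptyset$ is symmetric. So both bounds hold in every case.

Apply (2) with $x=N$. The dimensions are $e^{O(N)}$, so except with probability $e^{O(N)-N^2/2}$,
$$\Big\|N^{-(r-p)/2}\sum_Jg_{I,J}\mathsf A_J\Big\|=O(N^{-p_0-1/2}).\tag{16}$$
By a union bound, with probability $1-o(1)$ this holds for all frames, all terms and all $I\ne I'$.

Finally, $D_ID_{I'}=F(X^d)F'(Y^d)$ for bounded functions $F$ and $F'$. Here $F$ is constant if $\mathcal A=\emptyset$, and $F'$ is constant if $\mathcal B=\emptyset$. Hence (13) and (16) give, for all admissible $u$ and $v$,
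$$N^{-p}\sum_{I\ne I'}\big|\mathbb E[D_ID_{I'}R_IR_{I'}]\big|=O(N^{p-p_0-1/2})=o(1).$$
Together with (15), this proves $\mathbb EH^2=o(1)$. ∎

## Appendix C: Proof of Proposition 4

We use the principle that a typical linear functional of a high-dimensional random vector is nearly Gaussian [21], in a form that is uniform over frames. As in Appendix B, it suffices to consider $e^{O(N\log N)}$ frames.

**Step 1: a uniform estimate.** Suppose each position $i$ carries a bounded centered vector determined by sample $\pi(i)$. The samples may be extended by auxiliary variables, independently across samples. Suppose also that the covariance matrix of the vector is the same for all positions and frames. Let $w_S$ be a fixed multilinear form evaluated on the vectors at the positions in $S$, and put
$$R=N^{-r/2}\sum_Sg_Sw_S.$$
For tuples that use $r$ distinct samples, $\mathbb Ew_S^2$ equals a constant $V_0$ determined by the form and the covariance matrix. We claim that for each fixed $x$, with probability $1-o(1)$ over $g$, all frames satisfy
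$$\mathbb E\,e(xR)=\exp(-2\pi^2x^2V_0)+o(1).\tag{17}$$

The average of the left side over $g$ is $\mathbb E\exp(-2\pi^2x^2V)$, where $V=N^{-r}\sum_Sw_S^2$. All but an $O(1/N)$ fraction of tuples use distinct samples, and all but an $O(1/N)$ fraction of pairs of tuples share no sample. Hence $\mathbb E(V-V_0)^2=O(1/N)$, and the average has the claimed value.

The unconditional form of (12), with $a=r'=r$, applies to each monomial of $w_S$. It shows that $g\mapsto\mathbb E\,e(xR)$ is $O(N^{-r/4})$-Lipschitz. Apply Gaussian concentration to the real and imaginary parts. A deviation of $1/N$ from the average has probability at most $4\exp(-cN^{r/2-2})$. Since $r\ge8$, a union bound over frames proves (17).

**Step 2: proof of (5).** Let $\tilde X^n$ be a conditionally independent copy of $X^n$ given $W$, and let $\tilde u$ be the corresponding ideal output. Then
$$\mathbb E[\bar u_i\tilde u_i]=\mathbb E\big[\mathbb E[\bar u_i|W]^2\big]=\kappa,\qquad\kappa=\frac{1+\rho^2}2<1.$$
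Apply (17) to $R=h(\bar u)-h(\tilde u)$, for which $V_0=2(1-\kappa^r)$. For fixed $j$ and $\lambda$, this gives
$$\mathbb E\,\big|\mathbb E[e(j\lambda h(\bar u))\,|\,W]\big|^2=\exp\big(-4\pi^2j^2\lambda^2(1-\kappa^r)\big)+o(1).$$
Now apply (3) conditionally on $W$, and take expectations using Cauchy–Schwarz. Choosing first $j_0$ and then $\lambda$ large makes the result at most $\eta/2+o(1)$. This proves (5).

**Step 3: proof of (4).** For ideal pairs from distinct samples, let
$$V_1=\mathbb E\Big(\Omega-\prod_j\bar u_{i_j}\Big)^2,\qquad\chi=\exp(-2\pi^2\lambda^2V_1)>0.$$
The number $V_1$ depends only on $\rho$ and $r$. Let $F$ denote the conditional expectation inside (4). Applying (17) to $R=\Theta(\bar u,\bar v)-h(\bar u)$ gives $\mathbb EF=\chi+o(1)$.

Let $\tilde Y^n$ be a conditionally independent copy of $Y^n$ given $X^n$, with ideal output $\tilde v$. The triple $(\bar u_i,\bar v_i,\tilde v_i)$ has unit variances and covariances $\rho,\rho,\rho^2$ in every frame. By (Ω2), the variable $R=\Theta(\bar u,\bar v)-\Theta(\bar u,\tilde v)$ has $V_0=2V_1$. So (17) gives
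$$\mathbb E|F|^2=\mathbb E\,e(\lambda R)=\chi^2+o(1).$$
Therefore $\mathbb E|F-\chi|^2=o(1)$, which proves (4).

The form $\Omega$ is unchanged when the two agents are exchanged, so Bob's statements follow with the same $\lambda$ and $\chi$. ∎
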